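\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Deep Neural Network Approximation of Parabolic Integro-Differential Equations with Arbitrary Terminal Data and Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a neural network must be to approximate an arbitrary bounded solution of a semilinear parabolic integro-differential equation in dimension $d$. The network may evaluate the coefficients, but the terminal condition has no structure and the time horizon is unrestricted. Hamilton--Jacobi--Bellman nonlinearities are allowed. If the jumps do not expand distances, size $d^{O(\log(1/\eps))}$ suffices for $L^2$ accuracy $\eps\ge1/d$ on the unit cube or under the Gaussian weight. For general Lipschitz jumps the exponent becomes $\exp(O(\sqrt{\log(1/\eps)}))$. Both exponents are optimal up to the implied constants. For nonexpanding jumps and gradient-independent nonlinearities, we also obtain uniform approximation on balls of radius $O(\sqrt{\log d})$ with size polynomial in $d$ and $1/\eps$. This order of the radius is optimal.
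\end{abstract}

\section{Introduction}

Let $T>0$ be arbitrary. We study bounded solutions of the partial integro-differential equation (PIDE)
\begin{equation}\label{pide}
-\partial_tu=\mathcal L_tu+a(t,x)\cdot\nabla u+b(t,x,u,\nabla u),
\qquad (t,x)\in[0,T)\times\R^d,
\end{equation}
where, for a finite measure $\nu$ on $\Z=\R^d\setminus\{0\}$,
\[
\mathcal L_tu=\tfrac12\Delta u+\int_\Z\bigl[u(t,x+c(t,x,z))-u(t,x)-c(t,x,z)\cdot\nabla u(t,x)\bigr]\nu(\dd z).
\]
For the linear equation, Baranek \cite{Ba} freezes the noise in an Euler--Monte Carlo scheme and obtains a computational graph of polynomial size that approximates $u$ in a weighted $L^2$ norm. The graph calls $a,b,c$ and the terminal condition $g=u(T,\cdot)$, and $T$ is fixed.

Polynomial bounds are also known for Black--Scholes equations \cite{GHJW}, for linear and semilinear PIDEs \cite{GS,NNW}, and for semilinear heat equations \cite{HJKN,NN,MS}. A recent Monte Carlo method treats gradient nonlinearities that are Lipschitz in the Euclidean norm \cite{BDFJK}. All these results simulate up to time $T$ and evaluate $g$ there. Thus $g$ must be an oracle or be close to a small network, and the constants for nonlinear equations grow at least exponentially in $T$. For algorithms some restriction of this kind is unavoidable. In the Fisher--KPP equation, one small bump of $g$, placed anywhere, drives $u(0,0)$ from $0$ to almost $1$ when $T$ is large \cite{AW}. No number of evaluations of $g$ that is independent of $T$ can detect it.

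A network, however, can store information about $u$ in its weights. We therefore ask whether \emph{the equation alone} forces all its bounded solutions to be close to small networks. It does. Suppose that the Lipschitz constants and the jump intensity are bounded, that the other bounds on the coefficients are polynomial in $d$, and that $t\le T-1$. The worst-case size needed to approximate $u(t,\cdot)$ within $\eps$ is then as follows, with $1/d\le\eps\le\eps_0$ in the first two rows.
\begin{center}\small
\begin{tabular}{lll}
Error & Jumps $x\mapsto x+c$ & Size\\\hline
$L^2$, unit cube or Gaussian & nonexpanding & $d^{\Theta(\log(1/\eps))}$\\
$L^2$, unit cube or Gaussian & Lipschitz & $d^{\exp(\Theta(\sqrt{\log(1/\eps)}))}$\\
uniform, ball of radius $R\le\sqrt d$ & nonexpanding & $e^{\Theta(R^2)}$ up to $(d/\eps)^{O(1)}$
\end{tabular}
\end{center}
In the last row $b$ does not depend on $\nabla u$. The upper bounds are Theorem~\ref{main}, which is the main result, and Theorem~\ref{ball}. The lower bounds are Theorem~\ref{lower}. Neither $g$ nor $T$ enters. The upper bounds therefore apply to the Allen--Cahn equation at arbitrarily late times and to bounded stationary solutions, whether or not these are unique or stable.

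For the heat equation, the upper bound in the first row is the classical truncation of a Hermite series (compare \cite{KOS}). For \eqref{pide} that argument fails. The solution may have only finitely many derivatives, so the degree has to be a power of $1/\eps$. We store only the low Hermite modes and recover the high ones from the equation, in the spirit of determining modes \cite{FP}. This is done for $u$ composed with each frozen Euler flow. A Bismut weight converts values at a later time into a gradient, and a Gaussian formula converts the gradient back into values. Together these steps contract the error. Quasi-polynomial bounds for linear elliptic equations appear in \cite{CLL,MLR}, but they require structured data.

From \cite{Ba} we take the graph model with coefficient nodes and the Euler scheme with fresh compensator samples. The weight in \cite{Ba} has second moment $O(\log d)$, which suggested the third row. Its proof combines coupling by change of measure \cite{ATW} with multilevel Picard iteration \cite{HJKNW}. Reweighting one set of nodes to serve all starting points goes back to \cite{Ru,BG}.

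Our results concern existence and give no training algorithm. When $g$ is a small network and $T$ is fixed, the polynomial bounds cited above are smaller than those of Theorem~\ref{main}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\R^d$, and $\norm\cdot$ for the norm of $L^2(\gamma)$. The heat semigroup is $H_t=e^{t\Delta/2}$. Let $\nu=\lambda\rho$ with $\rho$ a probability measure. Fix $1\le L\le K$, $\ell\ge0$ and $\alpha\in(0,1]$. The coefficients are Borel, and the following bounds hold for all values of the arguments.
\begin{itemize}
\item[(A.1)] $|a|\le K$ and $|a(t,x)-a(s,y)|\le K(|t-s|^\alpha+|x-y|)$.
\item[(A.2)] $(a(t,x)-a(t,y))\cdot(x-y)\le L|x-y|^2$.
\item[(B.1)] $|b(t,x,0,0)|\le L$.
\item[(B.2)] $|b(t,x,v,p)-b(s,y,v',p')|\le K(|t-s|^\alpha+|x-y|)+L|v-v'|+\sqrt L\,|p-p'|$.
\item[(C.1)] $\lambda\le K$, $|c(t,x,z)|\le\kappa(z)$ and $|c(t,x,z)-c(s,x,z)|\le\kappa(z)|t-s|^\alpha$, where $\int\kappa^2\dd\rho\le K^2$.
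\item[(C.2)] $|c(t,x,z)-c(t,y,z)|\le\ell|x-y|$ and $\lambda\ell\le L$.
\end{itemize}
Unlike \cite{Ba}, we require $a$ and $c$ to be bounded in $x$. The bound $K$ may be any power of $d$. We always assume one of the following two conditions.
\begin{itemize}
\item[(N)] Every map $x\mapsto x+c(t,x,z)$ is $1$-Lipschitz. We then put $q=1$.
\item[(E)] $\lambda\le L$. We then put $q=1+\ell$.
\end{itemize}
Condition (N) covers state-independent jumps and equations without jumps. The constants $C$ (large) and $c_0,c_1$ (small and positive) depend only on $\alpha$ under (N), and only on $\alpha$ and $\ell$ under (E). The value of $C$ may change from line to line.

Put $f=b(t,x,u,\nabla u)$ and
\[
F=\Bigl(a-\int c\,\dd\nu\Bigr)\cdot\nabla u+\int\bigl[u(t,x+c)-u(t,x)\bigr]\dd\nu+f.
\]
By a \emph{solution} we mean a function with the following properties.
\begin{itemize}
\item[(U.1)] $u$ and $\nabla u$ are continuous on $[0,T)\times\R^d$, $|u|\le1$, and $\nabla u$ is bounded on $[0,T']\times\R^d$ for each $T'<T$.
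\item[(U.2)] $u(t)=H_{s-t}u(s)+\int_t^sH_{r-t}F(r)\,\dd r$ for $0\le t<s<T$.
\end{itemize}
By It\^o's formula, a classical solution of \eqref{pide} satisfying (U.1) satisfies (U.2). No quantitative gradient bound and no terminal condition are imposed.

A \emph{network} is a finite acyclic graph made of input nodes, affine nodes, ReLU nodes and coefficient nodes. A coefficient node evaluates $a(t,\cdot)$, $b(t,\cdot,\cdot,\cdot)$ or $c(t,\cdot,z)$ for stored $t,z$. The \emph{size} is the number of nodes and edges. A network without coefficient nodes is called \emph{pure}. If the coefficients are pure networks of size at most $S$, substitution makes any network pure and multiplies its size by at most $CS$. Clipping a number to an interval takes two ReLU nodes.

Section~\ref{upper} constructs the networks, and Section~\ref{examples} proves the lower bounds.

\section{Approximation algorithm}\label{upper}

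\subsection{Consistency of the Euler trajectories}

Fix $t_0\ge0$ with $t_0+1/(4L)<T$, a window length $\tau\le1/(12L)$, and a step $h=\tau/N\le K^{-2}$. Put $t_k=t_0+kh$, $u_k=u(t_k,\cdot)$, and define $f_k,F_k$ in the same way. Step $k$ uses independent variables $G_k\sim\gamma$, $z_k,z_k'\sim\rho$ and $\beta_k\sim\mathrm{Bernoulli}(\lambda h)$. Define
\[
\psi_k(y)=\tilde y+\beta_kc(t_{k+1},\tilde y,z_k),\qquad
\tilde y=y+ha(t_{k+1},y)-h\lambda c(t_{k+1},y,z_k'),
\]
and
\[
X_k^{k,y}=y,\qquad X_{l+1}^{k,y}=\psi_l\bigl(X_l^{k,y}+\sqrt h\,G_l\bigr),\qquad Q_{k,i}v(y)=\E v(X_i^{k,y}).
\]
By (A.1)--(A.2), the map $y\mapsto y+ha$ has Lipschitz constant at most $(1+2Lh+K^2h^2)^{1/2}\le1+2Lh$. With (C.2) this gives
\begin{equation}\label{lip}
\mathrm{Lip}(\psi_k)\le(1+3Lh)q^{\beta_k},\qquad
\mathrm{Lip}(X_i^{k,\cdot})\le2q^{\beta_k+\dots+\beta_{i-1}}.
\end{equation}
The last bound has fourth moment at most $16\exp(\lambda\tau(q^4-1))\le C$. For frozen noise, $X_i^{k,\cdot}$ is a network of size at most $CdN$.

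The first lemma is a discrete form of the Bismut--Elworthy--Li formula \cite{EL}.

\begin{lemma}\label{bismut}
Let $k<i\le N$ and $y\in\R^d$. Almost surely, the gradient
\[
M_{k,i}(y)=\nabla_y\Bigl[\frac1{(i-k)\sqrt h}\sum_{l=k}^{i-1}G_l\cdot X_l^{k,y}\Bigr]
\]
exists, and $\E|M_{k,i}(y)|^4\le Cd^2h^{-2}$. For bounded Borel $v$ and every real random variable $\Xi\in L^2$,
\begin{equation}\label{weight}
\nabla Q_{k,i}v(y)=\E\bigl[M_{k,i}(y)v(X_i^{k,y})\bigr],\qquad
\bigl|\E[M_{k,i}(y)\Xi]\bigr|\le\frac{C(\E\Xi^2)^{1/2}}{\sqrt{t_i-t_k}}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\psi_l$ and $X_l=X_l^{k,y}$, the point $X_l+\sqrt hG_l$ has a density. By Rademacher's theorem and induction, the Jacobians $DX_l$ exist at $y$ almost surely.

For $l<i$, the function $Q_{l,i}v$ is $H_h$ applied to a bounded function. It is therefore smooth, with bounded gradient $h^{-1/2}\E[G_lv(X_i^{l,\cdot})]$. Differentiating $Q_{k,i}v(y)=\E Q_{l,i}v(X_l)$ under the expectation, as \eqref{lip} permits, gives
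\[
\nabla Q_{k,i}v(y)=h^{-1/2}\E\bigl[(DX_l)^{\top}G_l\,v(X_i)\bigr].
\]
Averaging over $k\le l<i$ proves the identity. For a unit vector $e$, the variables $G_l\cdot DX_le$ are martingale differences with second moments at most $C$. Hence $\E(e\cdot M_{k,i})^2\le C/(t_i-t_k)$, and Cauchy--Schwarz gives the inequality. The fourth-moment bound follows from \eqref{lip}.
\end{proof}

\begin{proposition}\label{consistency}
Every solution satisfies $|\nabla u(t,x)|\le C\sqrt L$ for $t\le T-1/(2L)$. Let $t_0\le T-1/L$, $\theta=\min\{\alpha,1/4\}$ and $P=(2dK)^C$. For $s,t\in[t_0,t_0+1/(12L)]$,
\begin{equation}\label{holder}
|u(t,x)-u(s,y)|+|\nabla u(t,x)-\nabla u(s,y)|\le P\bigl(|t-s|^\theta+|x-y|^{1/2}\bigr).
\end{equation}
For $k\le j\le N$,
\begin{equation}\label{mild}
u_k=Q_{k,j}u_j+h\sum_{i=k+1}^jQ_{k,i}f_i+r_{k,j},\qquad
\norm{r_{k,j}}_\infty+\norm{\nabla r_{k,j}}_\infty\le Ph^\theta.
\end{equation}
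\end{proposition}

\begin{proof}
At first assume only that $t_*=t_0+1/(4L)<T$. Let $B\ge1$ bound $|\nabla u|$ on $[t_0,t_*]$, and let $P$ denote quantities of the form $(2dKB)^C$. Then $|F|\le P$ on this interval.

The bounds $|\nabla H_rv|\le r^{-1/2}\norm v_\infty$ and $\norm{D^2H_rv}_{\rm op}\le2r^{-1}\norm v_\infty$ show that $\nabla H_rv$ is $\frac12$-H\"older with constant $2r^{-3/4}\norm v_\infty$. Thus (U.2) with endpoint $t_*$ gives the spatial part of \eqref{holder}. For $t<s$, (U.2) also gives
\[
\nabla u(t)-\nabla u(s)=(H_{s-t}-I)\nabla u(s)+O(P\sqrt{s-t})=O(P(s-t)^{1/4}),
\]
and similarly for $u$. This proves \eqref{holder}. By the assumptions on the coefficients, $f$ and $F$ obey the same H\"older estimate.

A first-order Taylor expansion of $u_{k+1}(\tilde y)$ at $y$ has mean remainder at most $P\,\E|\tilde y-y|^{3/2}\le Ph^{3/2}$. A jump occurs with probability $\lambda h$, and replacing $\tilde y$ by $y$ in its contribution costs at most $Ph^2$. Also $\E f_{k+1}(\psi_k(y))=f_{k+1}(y)+O(P\sqrt h)$. Therefore, uniformly in $y$,
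\[
\E(u_{k+1}+hf_{k+1})(\psi_k(y))=(u_{k+1}+hF_{k+1})(y)+O(Ph^{3/2}).
\]
Apply $H_h$ and use (U.2). The local error $r_k=u_k-Q_{k,k+1}(u_{k+1}+hf_{k+1})$ equals
\[
r_k=\int_0^h\bigl[H_sF(t_k+s)-H_hF_{k+1}\bigr]\dd s+H_h\bigl[O(Ph^{3/2})\bigr].
\]
Hence $|r_k|\le Ph^{1+\theta}$ and $|\nabla r_k|\le P\sqrt h$. Iteration gives \eqref{mild} with $r_{k,j}=\sum_{i=k}^{j-1}Q_{k,i}r_i$, where \eqref{weight} bounds the gradients of the terms with $i>k$.

It remains to bound $B$. Put $B(t)=\sup_{s\le t}\norm{\nabla u(s)}_\infty$. Differentiate \eqref{mild} with $k=0$ and $j=N$, use \eqref{weight} and $|f|\le2L+\sqrt L|\nabla u|$, and let $h\to0$. For $t+1/(4L)<T$ we obtain
\[
B(t)\le C\tau^{-1/2}+C\sqrt\tau\bigl(2L+\sqrt L\,B(t+\tau)\bigr).
\]
Start from $s_0\le T-1/(2L)$ and put $s_{n+1}=s_n+c_02^{-n}/L$, with $c_0\le1/24$ small. Then $B(s_n)\le C\sqrt L\,2^{n/2}+B(s_{n+1})/2$. The sequence $B(s_n)$ is bounded by (U.1), so iteration gives $B(s_0)\le C\sqrt L$. For $t_0\le T-1/L$ we may thus take $B=C\sqrt L$.
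\end{proof}

\subsection{Network operations in Gaussian space}

We use the product network of Yarotsky \cite[Proposition~3]{Ya}. For $B\ge2$ and $\eta\in(0,1)$, there is a pure network of size $O(\log(B/\eta))$ that approximates $xy$ within $\eta$ on $[-B,B]^2$ and vanishes when $xy=0$.

\begin{lemma}\label{calculus}
Let $B\ge2$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $r\ge1$. A polynomial $\pp$ of degree at most $r$ with $\norm\pp\le B$ is within $\eta$ in $L^2(\gamma)$ of a pure network of size at most $(2d)^{Cr}(B/\eta)^C$.
\item[(ii)] Let $A_\omega,W_\omega:\R^d\to\R$ be jointly measurable random functions with $\E\int A_\omega^4\dd\gamma\le B$ and $|W_\omega|\le B$. Suppose that, almost surely, $W_\omega$ is a network of size at most $S$ and $A_\omega$ is a $\gamma$-a.e.\ limit of such networks. Then $\E[A_\omega W_\omega]$ is within $\eta$ in $L^2(\gamma)$ of a network of size at most $(B/\eta)^CS$.
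\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are at most $(d+1)^r$ multi-indices of order at most $r$. By the three-term recurrence, the absolute values of the coefficients of a normalized Hermite polynomial of degree $n$ sum to at most $2^n$. For $\pp$ this sum is therefore at most $B(2d+2)^r$. Each monomial has $L^4(\gamma)$ norm at most $(Cr)^{r/2}$. By Cauchy--Schwarz and the Gaussian tail bound, clipping all coordinates at level $C(r+\log(dB/\eta))$ changes $\pp$ by at most $\eta/2$. Each clipped monomial can be computed within $\eta/(2B(2d+2)^r)$ by $r$ product networks of size polynomial in $r$ and $\log(dB/\eta)$.

(ii) Clipping $A_\omega$ at level $4B^{3/2}/\eta$ changes the expectation by at most $\eta/4$ in $L^2(\gamma)$. The average of $M$ independent copies of the clipped product has mean squared $L^2(\gamma)$ error at most $B^{5/2}/M$. Take $M=\lceil16B^{5/2}/\eta^2\rceil$ and fix a realization with error at most $\eta/4$. By dominated convergence, the clipped functions $A_\omega$ can be replaced by clipped networks of size $S+C$ at a further cost of $\eta/4$. Finally, use product networks of accuracy $\eta/4$.
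\end{proof}

The next operator comes from the Maurey--Pisier rotation argument \cite{Pi}. For $G\sim\gamma$ put
\[
\xi_\vartheta=\xi\cos\vartheta+G\sin\vartheta,\qquad
\zeta_\vartheta=\xi\sin\vartheta-G\cos\vartheta,
\]
and, for $Y\in L^2(\gamma;\R^d)$, define
\[
\mathcal RY(\xi)=\int_0^{\pi/2}\E\bigl[\zeta_\vartheta\cdot Y(\xi_\vartheta)\bigr]\dd\vartheta.
\]
Let $\Pi_r$ be the orthogonal projection onto the polynomials of degree at most $r$.

\begin{lemma}\label{recover}
We have $\norm{\mathcal RY}\le\norm Y$. For every Lipschitz function $w$ and every integer $r\ge1$,
\[
\norm{(I-\Pi_r)(w-\mathcal RY)}\le r^{-1/2}\norm{\nabla w-Y}.
\]
\end{lemma}

\begin{proof}
If $\xi\sim\gamma$, then $\xi_\vartheta$ and $\zeta_\vartheta$ are independent standard Gaussian vectors, and $\xi=\xi_\vartheta\cos\vartheta+\zeta_\vartheta\sin\vartheta$. In particular, $\mathcal RY$ lies in $L^2(\gamma)$ and has mean zero. Let $\pp_m$ belong to the Hermite chaos of order $m\ge1$. Gaussian integration by parts in $\zeta_\vartheta$ and Mehler's formula give
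\[
\langle\mathcal RY,\pp_m\rangle
=\int_0^{\pi/2}\sin\vartheta\cos^{m-1}\vartheta\,\dd\vartheta\;\langle Y,\nabla\pp_m\rangle
=\frac1m\langle Y,\nabla\pp_m\rangle.
\]
Gradients of different chaoses are orthogonal, and $\norm{\nabla\pp_m}^2=m\norm{\pp_m}^2$. By duality, $\norm{(I-\Pi_r)\mathcal RY}\le(r+1)^{-1/2}\norm Y$ for all $r\ge0$. Moreover, $\langle\nabla w,\nabla\pp_m\rangle=m\langle w,\pp_m\rangle$, so $\mathcal R\nabla w=w-\int w\,\dd\gamma$. Now apply the norm bound to $\nabla w-Y$.
\end{proof}

\subsection{Approximation on cubes and under Gaussian weights}

\begin{theorem}\label{main}
Assume (A.1)--(A.2), (B.1)--(B.2), (C.1)--(C.2), and (N) or (E). Let $u$ be any solution and $\I\subset[0,T-1/L]$ a compact interval. For $x_0\in\R^d$ and $\sigma>0$, let $\mu$ be $\mathcal N(x_0,\sigma^2I_d)$ or the uniform law on $x_0+[0,\sigma]^d$. For every $\eps\in(0,1/2]$ there is a network $(\Phi,\Psi):\R\times\R^d\to\R\times\R^d$ such that
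\[
\sup_{t\in\I}\Bigl(\norm{u(t)-\Phi(t)}_{L^2(\mu)}+L^{-1/2}\norm{\nabla u(t)-\Psi(t)}_{L^2(\mu)}\Bigr)\le\eps.
\]
With $\Gamma=2dK(1+\sigma)/\eps$, its size is at most
\[
(1+|\I|)\,\Gamma^{C\log(1/\eps)}\,(2d)^{CL\sigma^2\mathfrak r(\eps)},\qquad
\mathfrak r(\eps)=\begin{cases}\log(1/\eps)&\text{under (N)},\\ \exp\bigl(C\sqrt{\log(1/\eps)}\bigr)&\text{under (E)}.\end{cases}
\]
\end{theorem}

\begin{proof}
We first treat one time $t_0\in\I$ and the Gaussian weight. Let $D\ge1$ be a large constant and $c_1\le1/12$ a small one, both fixed below. Put $n=\lceil C\log(1/\eps)\rceil$, with $C$ chosen after $D$ and $c_1$. Set
\[
\begin{array}{llll}
j=\infty,&\tau=c_1/L,&\Lambda=2\sigma&\text{under (N)},\\[2pt]
j=\lceil2\sqrt n\rceil,&\tau=c_1e^{-j}/L,&\Lambda=2\sigma q^j&\text{under (E)}.
\end{array}
\]
Let $\delta=\tau/n$, $h=\delta/m$ and $N=nm$. Here $m$ is the least positive integer for which $h\le K^{-2}$ and $Ph^\theta\le2^{-n}/16$ in \eqref{mild}. The numbers $2^n$, $\Lambda$, $1/\delta$ and $1/h$ are at most $\Gamma^C$. For small $c_1$, Proposition~\ref{consistency} gives $\sqrt\delta\,|\nabla u_k|\le1$ for all $k\le N$.

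A \emph{history} $\hh$ of length $k$ is a choice of values for the noise in steps $0,\dots,k-1$. It determines a network
\[
\varphi(\xi)=X_k^{0,x_0+\sigma\xi}
\]
of size at most $\Gamma^C$. Let $\pi(\hh)$ be the probability that $\sum_{l<N}\beta_l\ge j$ when $\hh$ is continued at random. If $\pi(\hh)<1$, then $\mathrm{Lip}(\varphi)\le\Lambda$ by \eqref{lip}. Under (N) we have $\pi=0$. Under (E) the empty history satisfies $\pi(\emptyset)\le(\lambda\tau)^j\le e^{-j^2}\le4^{-n}$.

\medskip\noindent\emph{Claim.} Put $r=\lceil D^2\Lambda^2/\delta\rceil$. There are numbers $S_0\le Cd$ and $S_s\le\Gamma^C(S_{s-1}+(2d)^{Cr})$ with the following property. For $0\le s\le n$ and every history $\hh$ of length $k\le(n-s)m$, there is a network $(U,V)$ of size at most $S_s$, with values in $[-1,1]\times[-\delta^{-1/2},\delta^{-1/2}]^d$, such that
\begin{equation}\label{claim}
D\norm{U-u_k\circ\varphi}+\sqrt\delta\,\norm{V-(\nabla u_k)\circ\varphi}
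\le\mathcal E:=(D+1)\bigl(4^{-s}+\pi(\hh)\bigr)^{1/2}.
\end{equation}

If $s=0$ or $\pi(\hh)=1$, the zero network works. Suppose that $s\ge1$, that $\pi(\hh)<1$, and that the claim holds for $s-1$. Note that $\mathcal E\ge2^{-n}$.

\medskip\noindent\emph{Step 1: the gradient from later values.}
Continue $\hh$ at random. For $k<i\le k+m$ this produces histories $\hh_i$ with maps $\varphi_i(\xi)=X_i^{k,\varphi(\xi)}$, and $\E\pi(\hh_i)=\pi(\hh)$. The networks allowed at level $s-1$ form a subset of a separable $L^2$ space, so they contain a dense sequence. Let $(U_i,V_i)$ be the first member of this sequence that satisfies \eqref{claim} for $(s-1,\hh_i)$ with the right-hand side multiplied by $3/2$. This choice is measurable. Its error $\mathcal E_i$, meaning the left-hand side of \eqref{claim}, satisfies
\[
(\E\mathcal E_i^2)^{1/2}\le\tfrac32(D+1)\bigl(4^{1-s}+\pi(\hh)\bigr)^{1/2}\le3\mathcal E.
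\]
Define a function of $\xi$ by
\[
\widetilde V=\E\Bigl[M_{k,k+m}(\varphi)\,U_{k+m}+h\sum_{i=k+1}^{k+m}M_{k,i}(\varphi)\,b(t_i,\varphi_i,U_i,V_i)\Bigr].
\]
By \eqref{mild} and \eqref{weight}, the same expression with $u_i\circ\varphi_i$ and $(\nabla u_i)\circ\varphi_i$ in place of $U_i$ and $V_i$ equals $(\nabla u_k)\circ\varphi$ up to $Ph^\theta$. Apply the inequality in \eqref{weight} to each difference at fixed $\xi$, use (B.2), and take the norm in $L^2(\gamma)$. Since $h\sum_i(t_i-t_k)^{-1/2}\le2\sqrt\delta$,
\begin{align*}
\sqrt\delta\,\norm{\widetilde V-(\nabla u_k)\circ\varphi}
&\le\frac{C\mathcal E}{D}+C\delta\Bigl(\frac LD+\sqrt{\frac L\delta}\Bigr)\mathcal E+Ph^\theta\\
&\le C\bigl(D^{-1}+\sqrt{c_1}\bigr)\mathcal E+\frac{\mathcal E}{16}.
\end{align*}
Here $C$ does not depend on $D$ or $c_1$. Fix these two constants so that the total is at most $\mathcal E/8$.

By Lemma~\ref{bismut} and Fubini's theorem, for almost every continuation, each coordinate of $M_{k,i}(\varphi)$ is a $\gamma$-a.e.\ limit of difference quotients. These are networks of size at most $\Gamma^C$. The fourth moments of the weights, and the absolute values of the factors multiplying them, are at most $\Gamma^C$. Apply Lemma~\ref{calculus}(ii) to each coordinate of each term, add, and clip. Clipping does not increase the error. We obtain a network $V$ of size at most $\Gamma^CS_{s-1}$ with
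\begin{equation}\label{Verror}
\sqrt\delta\,\norm{V-(\nabla u_k)\circ\varphi}\le\mathcal E/4.
\end{equation}

\medskip\noindent\emph{Step 2: the values from the gradient.}
Let $w=u_k\circ\varphi$ and $Y=(D\varphi)^\top V$. Almost everywhere, $\nabla w=(D\varphi)^\top(\nabla u_k)\circ\varphi$. Put $\pp=\Pi_r(w-\mathcal RY)$. This polynomial is the information about $u$ that the network stores. Lemma~\ref{recover} and \eqref{Verror} give $\norm\pp\le1+\norm Y\le\Gamma^C$ and
\[
\norm{w-\mathcal RY-\pp}\le\frac{\Lambda}{\sqrt{r\delta}}\cdot\frac{\mathcal E}4\le\frac{\mathcal E}{4D}.
\]
Taking $\vartheta$ uniform on $(0,\pi/2)$, we can write
\[
\mathcal RY(\xi)=\frac\pi2\sum_{i=1}^d\E\Bigl[\bigl(D\varphi(\xi_\vartheta)\zeta_\vartheta\bigr)_i\,\bigl(V(\xi_\vartheta)\bigr)_i\Bigr].
\]
For frozen $(\vartheta,G)$, both $\xi_\vartheta$ and $\zeta_\vartheta$ are affine in $\xi$, and $\xi\mapsto\xi_\vartheta$ is invertible. So $D\varphi(\xi_\vartheta)\zeta_\vartheta$ is the a.e.\ limit, as $l\to\infty$, of the networks $l[\varphi(\xi_\vartheta+\zeta_\vartheta/l)-\varphi(\xi_\vartheta)]$. Its fourth moment is at most $C\Lambda^4d^2$.

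By Lemma~\ref{calculus}, each of $\mathcal RY$ and $\pp$ is within $2^{-n}/(4D)$ of a network of size at most $\Gamma^C(S_{s-1}+(2d)^{Cr})$. Let $U$ be the sum of these networks, clipped to $[-1,1]$. Then $D\norm{U-w}\le3\mathcal E/4$. Together with \eqref{Verror}, this proves the claim.

\medskip\noindent\emph{Step 3: size and accuracy.}
Use the claim with $s=n$ and the empty history, and substitute $\xi=(x-x_0)/\sigma$. The error in the theorem at time $t_0$ is at most $C2^{-n}(L\delta)^{-1/2}$. Since $(L\delta)^{-1}\le Cne^{2\sqrt n}$, the choice of $n$ makes this at most $\eps/8$. The size is at most $\Gamma^{Cn}(2d)^{Cr}$. Under (N), $r\le1+CL\sigma^2n$. Under (E), $r\le1+CL\sigma^2n(eq^2)^j$. Both give the stated bound.

\medskip\noindent\emph{Step 4: the cube.}
Let $A=C\sqrt{\log\Gamma}$. Let $\chi$ be the piecewise linear interpolant of the standard normal distribution function on $[-A,A]$, with mesh at most $1/(dA)$, extended by constants. Replace the initial map $x_0+\sigma\xi$ by $x_0+\sigma(\chi(\xi_i))_{i\le d}$. This is again a $\sigma$-Lipschitz network of size at most $\Gamma^C$, so the claim is unchanged.

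The Gaussian density varies by a factor of at most $e^{1/d}$ on each cell. Hence the image of $\gamma$ restricted to $[-A,A]^d$ dominates $\mu/e$ on the subcube $x_0+\sigma[\chi(-A),\chi(A)]^d$. On this subcube the inverse map is piecewise linear in each coordinate. Extend the inverse by clipping and compose $(U,V)$ with it. The complement of the subcube has $\mu$-measure at most $2de^{-A^2/2}$, and the outputs are bounded by $\sqrt{d/\delta}$. With the constant in $A$ large enough, the error is at most $\eps/2$.

\medskip\noindent\emph{Step 5: the time variable.}
Carry out the construction on a grid in $\I$ of mesh $\Gamma^{-C}$, and interpolate with hat functions in $t$. At most two hat functions are nonzero at any time. By \eqref{holder} and the properties of the product network, the additional error is at most $\eps/2$.
\end{proof}

\subsection{Polynomial size on balls}

\begin{theorem}\label{ball}
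Assume (A.1)--(A.2), (B.1)--(B.2), (C.1)--(C.2) and (N), with $b$ independent of $\nabla u$. Let $u$ be any solution, $\I\subset[0,T-1/L]$ a compact interval, $x_0\in\R^d$, $R>0$ and $\eps\in(0,1/2]$. There is a network $\Phi$ of size at most $(1+|\I|)(2dK/\eps)^Ce^{CLR^2}$ such that
\[
|u(t,x)-\Phi(t,x)|\le\eps\qquad\text{for }t\in\I,\ |x-x_0|\le R.
\]
\end{theorem}

\begin{proof}
In this proof $\Gamma=2dKe^{LR^2}/\eps$. By the interpolation in Step~5, it suffices to reach accuracy $\eps/2$ at one time $t_0$. Take $\tau=1/(12L)$.

\medskip\noindent\emph{Step 1: trajectories with a common endpoint.}
Call $(k,y,y')$ admissible if $|y-y'|\le(1+3Lh)^k(1-k/N)R$. Starting from $X_k=y$ and $Y_k=y'$, define
\[
Y_{l+1}=\psi_l(Y_l+\sqrt hG_l),\qquad
X_{l+1}=\psi_l\bigl(X_l+\sqrt h(G_l-v_l)\bigr),\qquad
v_l=\frac{X_l-Y_l}{(N-l)\sqrt h}.
\]
By \eqref{lip}, every triple $(l,X_l,Y_l)$ is admissible. In particular $X_N=Y_N$, and $|v_l|^2\le Ah$ with $A=4R^2/\tau^2$. Put
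\[
Z_i=\exp\sum_{l=k}^{i-1}\bigl(v_l\cdot G_l-|v_l|^2/2\bigr).
\]
Shifting the Gaussian vectors one at a time gives, for bounded $w$,
\begin{equation}\label{girsanov}
\E[Z_iw(X_i)]=Q_{k,i}w(y),\qquad \E Z_i^2\le e^{A(t_i-t_k)}.
\end{equation}

\medskip\noindent\emph{Step 2: multilevel iteration.}
Write $\Av_M$ for the average of $M$ independent copies. Put $U_0=0$ and
\[
U_n(k,y,y')=\Av_{4^n}\bigl[Z_Nu_N(Y_N)\bigr]
+(t_N-t_k)\sum_{l=0}^{n-1}\Av_{4^{n-l}}\bigl[Z_\iota(b^{(l)}-b^{(l-1)})\bigr].
\]
Here $\iota$ is independent and uniform on $\{k+1,\dots,N\}$, $b^{(-1)}=0$, and
\[
b^{(l)}=b\bigl(t_\iota,X_\iota,U_l(\iota,X_\iota,Y_\iota)\bigr).
\]
Each recursive call uses new noise, and the sum is omitted when $k=N$.

Let $E_n$ be the supremum of $e^{-A(t_N-t_k)/2}(\E|U_n(k,y,y')-u_k(y)|^2)^{1/2}$ over admissible triples. By (B.2) and \eqref{girsanov}, the variable $Z_\iota(b^{(l)}-f_\iota(X_\iota))$ has $L^2$ norm at most $LE_le^{A(t_N-t_k)/2}$. The expectations in the sum over $l$ telescope. Bound the bias by \eqref{mild}, and add the standard deviations of the averages. With $\eta=Ph^\theta$ and $L\tau=1/12$, we get $E_0\le1$ and
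\[
E_n\le\eta+2^{1-n}+\frac1{12}\Bigl[E_{n-1}+\sum_{l=1}^{n-1}2^{l-n}(E_l+E_{l-1})\Bigr].
\]
Induction gives $E_n\le4(3/4)^n+2\eta$, because the bracket is then at most $24(3/4)^n+6\eta$.

Since $A\tau=48LR^2$, we can choose $n\le C\log\Gamma$ and $h\ge\Gamma^{-C}$ so that $U(x)=U_n(0,x,x_0)$ has root mean square error at most $\eps/24$ at each point of the ball. The number $m_n$ of trajectory pairs satisfies $m_{-1}=m_0=0$ and
\[
m_n\le4^n+\sum_{l<n}4^{n-l}(1+m_l+m_{l-1}).
\]
Hence $m_n\le20^n\le\Gamma^C$.

\medskip\noindent\emph{Step 3: freezing the noise.}
None of the trajectories $Y$ depends on $x$. Once the noise is frozen, all values $u_N(Y_N)$ are therefore constants, which we store as weights. Thus $U$ is computed by $\Gamma^C$ operations, each of which is affine, a coefficient evaluation, a product or an exponential.

With probability at least $1/2$, all Gaussian vectors used have norm at most $\Gamma^C$. Condition on this event. For $x$ in the ball, the arguments of the exponentials are bounded by $\Gamma^C$, and those of the products by $\exp(\Gamma^C)$. Each operation is $\exp(\Gamma^C)$-Lipschitz within distance one of its exact arguments. After enlarging $C$, it follows that $U$ is $\exp(\Gamma^C)$-Lipschitz on the ball, and that errors of $\exp(-\Gamma^C)$ in the operations change $U$ by at most $\eps/8$. Replace each exponential by a Taylor polynomial of degree $\Gamma^C$ and each product by a product network. This gives a network of size at most $\Gamma^C$ within $\eps/8$ of $U$.

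At a fixed $x$, Chebyshev's inequality bounds the conditional probability of $|U(x)-u_0(x)|>\eps/8$ by $1/4$. For the median of an odd number $M$ of independent conditioned copies, Hoeffding's inequality lowers it to $e^{-M/8}$. The ball has an $\exp(-\Gamma^C)$-net with at most $\exp(\Gamma^{C'})$ points. Therefore, with $M$ polynomial in $\Gamma$, some realization of the median has error at most $\eps/8$ on the net, and at most $\eps/4$ on the ball. A median is $1$-Lipschitz in the maximum norm and is computed by sorting with $O(M^2)$ ReLU nodes. Replacing the copies by their networks finishes the proof.
\end{proof}

\begin{remark}
Suppose that the coefficients are uniformly within $\eta$ of pure networks that satisfy the same assumptions. Running the scheme with these networks adds $H_h[O(Ph\eta)]$ to $r_k$, and hence $P\eta$ to the bound in \eqref{mild}. So $\eta=\Gamma^{-C}$ suffices in both theorems, which then yield ordinary ReLU networks.
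\end{remark}

\section{Examples and lower bounds}\label{examples}

All constants in this section are absolute. The depth and the weights of the networks are unrestricted.

\begin{lemma}\label{count}
Let $e_1,\dots,e_N$ be orthonormal in $L^2(\mu)$, where $\mu$ is a probability measure. For $s$ uniform on $\{\pm1\}^N$ put $\pp_s=N^{-1/2}\sum_is_ie_i$. Suppose that $|v_s|\le1$ and $\E\langle v_s,\pp_s\rangle\ge3\eps$. If every $v_s$ is within $\eps$ in $L^2(\mu)$ of a pure network of size at most $S$, then $S\ge c_0\eps N^{1/3}$.
\end{lemma}

\begin{proof}
Clip the networks to $[-1,1]$. They all belong to one architecture with $O(S)$ ReLU units and $O(S^2)$ weights. The pseudo-dimension of a ReLU architecture is at most a constant times the product of these two numbers \cite{BHLM}, so it is $O(S^3)$. A class of $[-1,1]$-valued functions of pseudo-dimension $p$ has an $\eps$-net in $L^2(\mu)$ with at most $(2/\eps)^{Cp}$ elements \cite{Ha}. For each element $v$ of the net, $\langle v,\pp_s\rangle$ is sub-Gaussian with variance proxy $1/N$, by Bessel's inequality. The bound for the expected maximum of such variables gives
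\[
3\eps\le2\eps+\bigl(CS^3\log(2/\eps)/N\bigr)^{1/2}.
\]
The lemma follows since $\log(2/\eps)\le2/\eps$.
\end{proof}

\begin{theorem}\label{lower}
There are $c_1,\eps_0>0$ for which the following hold. In (i) and (ii), let $1/d\le\eps\le\eps_0$ and $T=2$, and let $\mu$ be $\gamma$ or the uniform law on $[-\frac12,\frac12]^d$.
\begin{enumerate}
\item[(i)] The heat equation has a solution for which every network within $\eps$ of $u(0,\cdot)$ in $L^2(\mu)$ has size at least $d^{\,c_1\log(1/\eps)}$.
\item[(ii)] A linear equation satisfying (E), with $L=\ell=\lambda=1$ and $K=d^{3/2}$, has a solution for which every such network has size at least $d^{\,\exp(c_1\sqrt{\log(1/\eps)})}$.
\item[(iii)] If $LR^2\le d$ and $T=1/L$, the heat equation has a solution for which every network within $1/6$ of $u(0,\cdot)$ on $\{|x|\le R\}$ has size at least $c_1e^{LR^2/96}$.
\end{enumerate}
\end{theorem}

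The three examples below prove the three parts.

\subsection{First example: the heat equation}

For $B\subset\{1,\dots,d\}$ with $|B|=k$, put $e_B(x)=\prod_{i\in B}\sgn x_i$. These $N=\binom dk$ functions are orthonormal in $L^2(\mu)$. Let $X$ be a Brownian motion with $X_0\sim\mu$, and set
\[
u_s(t,x)=\E[\sgn\pp_s(X_2)\mid X_t=x].
\]
If no coordinate of $y$ vanishes, symmetry gives
\[
\E_s[s_B\sgn\pp_s(y)]=\kappa_NN^{-1/2}e_B(y),\qquad
\kappa_N=\E\Bigl|N^{-1/2}\sum_Bs_B\Bigr|\ge3^{-1/2}.
\]
The last bound follows from H\"older's inequality, since the fourth moment is at most $3$. Consequently,
\begin{equation}\label{correlation}
\E_s\langle u_s(0),\pp_s\rangle=\frac{\kappa_N}N\sum_B\E[e_B(X_0)e_B(X_2)].
\end{equation}
The right-hand side equals $\kappa_N\varrho^k$, where $\varrho=\E[\sgn X_0^1\sgn X_2^1]$ is a positive constant. It is at least $3\eps$ for $k=\lfloor c_0\log(1/\eps)\rfloor$, if $c_0$ and $\eps_0$ are small. Since $d\ge1/\eps$, we have $d\ge k^2$ and $N\ge d^{k/2}$. Lemma~\ref{count} shows that some $u_s$ needs size at least $d^{k/6-2}$. The coefficient nodes are identically zero, so this proves (i).

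\subsection{Second example: doubling jumps}

Let $\lambda=1$ and $b=0$, and let $a(x)=c(x)$ be $x$ with each coordinate clipped to $[-d,d]$. The drift cancels the compensator. The process $X$ is a Brownian motion in which, at the times of one Poisson clock of rate one, every coordinate undergoes the map
\[
J(y)=y+\max\{-d,\min\{y,d\}\}.
\]
Define $u_s$ as before. Conditioning on the first jump gives, for $t<t'\le2$,
\[
u_s(t)=e^{t-t'}H_{t'-t}u_s(t')+\int_t^{t'}e^{t-r}H_{r-t}[u_s(r)\circ J]\,\dd r.
\]
This implies (U.1). Differentiating in $t'$ shows that $\partial_{t'}H_{t'-t}u_s(t')=-H_{t'-t}[u_s(t')\circ J-u_s(t')]$, which gives (U.2).

Identity \eqref{correlation} still holds. Given the clock, the coordinates are independent and identically distributed. The right-hand side of \eqref{correlation} is therefore $\kappa_N\E\varrho^k$, where
\[
\varrho=\E[\sgn X_0^1\sgn X_2^1\mid\text{clock}].
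\]
Both $H_t$ and composition with $J$ preserve odd nondecreasing functions, so $\varrho\ge0$.

Assume $d\ge8k$, and put $\eta=1/(16k)$, $\delta=\eta^3/64$ and $m=\lceil5\log(16k)\rceil$. Consider the event that the clock rings exactly $m$ times in $[0,2]$, all before time $\delta$. Its probability is
\[
e^{-2}\delta^m/m!\ge\exp(-C\log^2(2k)).
\]
Condition on such a clock. We have $|X_0^1|\ge\eta$ except with probability $2\eta$. By Kolmogorov's inequality, the first Brownian coordinate oscillates by at most $\eta/4$ on $[0,\delta]$, except with probability $64\delta/\eta^2=\eta$.

Outside these two exceptions, $X^1$ keeps its sign through all $m$ jumps. Indeed, $J(y)\ge\min\{2y,2d\}$ for $y\ge0$, so by induction $|X^1|\ge\min\{(3/2)^i\eta,2d\}$ after the $i$th jump. For $i=m$ this is at least $1/\eta$. The remaining Brownian increment then changes the sign with probability at most $2\eta^2\le\eta$. Thus $\varrho\ge1-8\eta=1-1/(2k)$ on the event, and
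\[
\kappa_N\E\varrho^k\ge\exp(-C\log^2(2k)).
\]

This is at least $3\eps$ for $k=\lfloor\exp(c_0\sqrt{\log(1/\eps)})\rfloor$, if $c_0$ and $\eps_0$ are small. Also $d\ge\max\{k^2,8k\}$. The coefficients are pure networks of size $O(d)$, so Lemma~\ref{count} gives size at least $d^{k/6-3}$ even when coefficient nodes are allowed. This proves (ii).

\subsection{Third example: the heat equation on a ball}

Put $N=\lfloor e^{LR^2/32}/2\rfloor$. If $N=0$ there is nothing to prove. A maximal $R/2$-separated subset of the ball has at least $2^d\ge N$ points, by comparison of volumes. Choose $N$ of them, $x_1,\dots,x_N$, let $\mu$ be uniform on these points, and put $e_i=\sqrt N\,\mathbf 1_{\{x_i\}}$.

Let $u_s$ solve the heat equation with terminal value $s_i$ on the Voronoi cell of $x_i$. A Brownian motion started at $x_i$ lies outside that cell at time $1/L$ with probability at most $Ne^{-LR^2/32}\le1/2$. Hence $\E_s\langle u_s(0),\pp_s\rangle\ge1/2$. Lemma~\ref{count} with $\eps=1/6$ proves (iii). \qed

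\section{Conclusions}

Away from the terminal time, equation \eqref{pide} by itself limits the network complexity of its bounded solutions. With nonexpanding jumps, nonlinear equations with Lipschitz coefficients have the same worst-case size $d^{\Theta(\log(1/\eps))}$ on the unit cube as the heat equation, for $1/d\le\eps\le\eps_0$ and uniformly in the horizon. Expanding jumps change the answer. A rare burst of them magnifies the initial state before the Brownian motion blurs it, and the optimal exponent becomes $\exp(\Theta(\sqrt{\log(1/\eps)}))$.

Both upper bounds use the additive form of the Brownian noise. We do not know the optimal exponent for a variable uniformly elliptic diffusion matrix, or whether Theorem~\ref{ball} extends to nonlinearities that depend on the gradient.

\end{document}
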